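\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\CVaR}{\mathrm{CVaR}_{\zeta}}
\newcommand{\tlo}{\underline{\tau}}
\newcommand{\thi}{\overline{\tau}}

\title{A Short Proof of Identification for Policy Learning\\ under Biased Sample Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment rule chosen from a randomized trial may be applied to people who differ from the trial's participants in unobserved ways. For a model that bounds this selection bias, Lei, Sahoo and Wager found the optimal max-min, max-min gain and minimax regret policies in terms of the conditional average treatment effect (CATE) and the conditional value-at-risk (CVaR). They also showed that the robust problem can be posed over observed data distributions. We give a short, elementary proof of both results. Using a two-component mixture identity from differential privacy, we show by an explicit formula that any admissible shifts of the two treatment arms can occur together. This removes the optimization over the unknown dependence between potential outcomes, and what remains is one inequality on the real line. The proof does not need outcomes to have densities.
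\end{abstract}

\section{Introduction}
\label{sec:intro}

A randomized trial describes the people who took part in it, while the policy it informs is usually meant for a wider population. Let a unit have covariates $X \in \mathcal{X}$ and real potential outcomes $Y(0), Y(1)$, with joint distribution $P$ in the study population and $Q$ in the target population. The trial draws an independent treatment $W \sim \mathrm{Bernoulli}(e)$, where $0<e<1$, and reveals the distribution $P_{\obs}$ of $(X, Y, W)$ with $Y = Y(W)$. \citet{lsw}, henceforth LSW, relate the two populations through the following model.

\begin{defi}
\label{def:bias}
Fix $\Gamma \geq 1$. We say that $Q$ \emph{can generate $P$ under $\Gamma$-biased sampling} if $Q$ extends to a distribution $\tilde Q$ of $(X, Y(0), Y(1), S)$, with $S \in \{0,1\}$, such that $(X, Y(0), Y(1))$ has distribution $P$ given $S=1$ and
\begin{equation}
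\label{eq:bias}
\Gamma^{-1} \leq \frac{\tilde Q(S=1 \mid X=x, Y(0)=y_0, Y(1)=y_1)}{\tilde Q(S=1 \mid X=x)} \leq \Gamma \quad \text{for all } x, y_0, y_1.
\end{equation}
\end{defi}

The main result of LSW identifies the optimal policy in this model under three robust criteria (their Theorems 1, 3 and 5). The difficulty is that \eqref{eq:bias} constrains the two potential outcomes jointly, whereas the trial reveals them one at a time. A worst case must therefore be taken over both the selection mechanism and the coupling of $Y(0)$ with $Y(1)$. LSW solve these problems in turn. For a fixed coupling, an extreme-point argument finds the worst selection mechanism, and a theorem on comonotonic risk measures \citep{egh} then handles the coupling. The result is evaluated for each criterion, with a further case analysis for regret. Their equivalence theorem (Theorem 7) has a separate proof, based on another worst-case calculation and a coupling adapted to its solution.

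Our contribution is to construct the coupling before doing any optimization. Two distributions have likelihood ratio in $[\Gamma^{-1}, \Gamma]$ exactly when they are mixtures of the same two components, one with odds $\Gamma : 1$ and the other with odds $1 : \Gamma$. These odds depend only on $\Gamma$, so a single coin can select the component in both treatment arms. Changing the odds of that coin shifts both arms at once, while changing their joint distribution by a factor of at most $\Gamma$. Each arm can therefore be treated separately. The equivalence theorem is then immediate, and the three optimal policies follow from one calculation. We need no extreme points, no comonotonicity and no CVaR of a sum, and we prove every lemma that we use.

Section \ref{sec:identification} states the coupling result and the optimal policies, and Section \ref{sec:equivalence} states the equivalence theorem. The proofs are in Appendices \ref{sec:main} and \ref{sec:technical}. We do not revisit the learning algorithm or the experiments of LSW.

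\subsection{Related Work}

The mixture identity (Lemma \ref{lemm:mixture}) comes from differential privacy. There it says that, on two neighboring inputs, a private mechanism can be simulated from binary randomized response. This is due to \citet{kov}; see \citet{mv} for an explicit construction. Our other two lemmas are also known. The likelihood ratio form of the model (Lemma \ref{lemm:bayes}) is from \citet{slw}. The formula for a single worst-case mean (Lemma \ref{lemm:mean}) appears in equivalent forms in \citet{dgk} and \citet{slw}, and our proof of it uses the inequality behind the variational formula of \citet{ru}. Passing from jointly attainable bounds to treatment rules is standard in decision making under partial identification \citep{manski, pz, dadamo}.

Several papers compare restrictions on one potential outcome with restrictions on both. For unmeasured confounding, \citet{dg} show that the bounds for the two arms can be attained simultaneously, and \citet{mpr} derive bounds on distribution functions that are sharp under either kind of restriction. For trial generalization, \citet{asiaee} take a separate likelihood ratio bound in each arm as their model. Theorem \ref{theo:arms} shows that such bounds allow the same pairs of outcome distributions as Definition \ref{def:bias}.

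The construction closest to ours is in LSW's proof of their Theorem 7. They split each arm at a quantile determined by the worst case, match the pieces across arms, and draw the outcomes independently within matched pieces. This is the special case of \eqref{eq:coupling} below in which the two components of each arm live on disjoint sets. Letting the components overlap makes the construction work for every admissible pair of shifts. It then needs neither a solved optimization problem nor continuous outcomes, and it serves for identification as well as for equivalence.

\section{Identification}
\label{sec:identification}

We recall the robustness set and the objectives of LSW, and then state the results.

\subsection{Robustness Set}

Let $P_X$ be the covariate distribution in the trial, and let $P_w^x$ be the distribution of $Y$ given $X=x, W=w$ under $P_{\obs}$. As in LSW, the target covariate distribution $Q_X$ is any distribution with
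\begin{equation}
\label{eq:overlap}
Q_X \ll P_X \quad \text{and} \quad dP_X/dQ_X \leq M \text{ for some } M < \infty.
\end{equation}
Thus $P_X$ and $Q_X$ have the same null sets, and statements conditional on $X=x$ are understood up to these null sets. We assume that $\iint |y| \, P_w^x(dy)\, Q_X(dx) < \infty$ for $w = 0,1$. This condition, implicit in LSW, just says that the welfares below are finite.

Let $\cT$ be the set of distributions $P$ of $(X, Y(0), Y(1))$ under which $X \sim P_X$ and $Y(w) \mid X=x \sim P_w^x$ for $w=0,1$. The robustness set is
\[
\cS = \{Q : Q \text{ has covariate distribution } Q_X \text{ and can generate some } P \in \cT \text{ under $\Gamma$-biased sampling}\}.
\]
LSW also assume that each $P_w^x$ has a Lebesgue density, and they keep only those members of $\cT$ and $\cS$ under which $(Y(0), Y(1))$ has a density given $X$. Our statements and proofs hold both with and without this convention. In particular, they cover binary outcomes.

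\subsection{Objectives}

Let $\Pi$ be the class of measurable maps $\pi : \mathcal{X} \to \{0,1\}$, and fix a baseline $\pi_0 \in \Pi$. The max-min, max-min gain and minimax regret problems are, respectively,
\begin{align}
&\max_{\pi \in \Pi} \inf_{Q \in \cS} \E_Q[Y(\pi(X))], \label{eq:maxmin}\\
&\max_{\pi \in \Pi} \inf_{Q \in \cS} \E_Q[Y(\pi(X)) - Y(\pi_0(X))], \label{eq:gain}\\
&\min_{\pi \in \Pi} \sup_{Q \in \cS} R_Q(\pi), \quad \text{where } R_Q(\pi) = \sup_{\pi' \in \Pi} \E_Q[Y(\pi'(X)) - Y(\pi(X))]. \label{eq:regret}
\end{align}

\subsection{Results}

For probability measures $\mu$ and $\nu$, write $\mu \approx \nu$ if $\nu \leq \Gamma \mu$ and $\mu \leq \Gamma \nu$ on every measurable set. Equivalently, $d\nu/d\mu \in [\Gamma^{-1}, \Gamma]$. Our first result says that the shift in one arm places no restriction on the shift in the other.

\begin{theo}
\label{theo:arms}
Let $\nu_0^x$ and $\nu_1^x$ be distributions on $\mathbb{R}$ that depend measurably on $x$. There is a $Q \in \cS$ under which $Y(w) \mid X=x \sim \nu_w^x$ for $w=0,1$ if and only if $\nu_0^x \approx P_0^x$ and $\nu_1^x \approx P_1^x$.
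Proof in Appendix \ref{subsec:arms}.
\end{theo}

The optimal policies depend on the CATE, $\tau(x) = \E_P[Y(1) - Y(0) \mid X=x]$, and on the CVaR at level $\zeta = 1/(\Gamma+1)$. For an integrable random variable $Z$ with quantile function $q$, the latter is
\[
\CVaR(Z) = \frac{1}{1-\zeta} \int_\zeta^1 q(u)\, du,
\]
which equals $\E[Z \mid Z \geq q(\zeta)]$ when $Z$ is continuous. We write $\CVaR(\pm Y(w) \mid x)$ for the CVaR of $\pm Z$ when $Z \sim P_w^x$. All of these quantities are determined by $P_{\obs}$.

\begin{theo}[LSW, Theorems 1, 3 and 5]
\label{theo:policies}
Let
\begin{align*}
H_\Gamma(x) &= (1-\Gamma^{-1}) \big( \CVaR(Y(1) \mid x) - \CVaR(Y(0) \mid x) \big),\\
H^+_\Gamma(x) &= (1-\Gamma^{-1}) \big( \CVaR(Y(1) \mid x) + \CVaR(-Y(0) \mid x) \big),\\
H^-_\Gamma(x) &= -(1-\Gamma^{-1}) \big( \CVaR(-Y(1) \mid x) + \CVaR(Y(0) \mid x) \big).
\end{align*}
Then \eqref{eq:maxmin}, \eqref{eq:gain} and \eqref{eq:regret} are solved, respectively, by
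\begin{align*}
\pi^*_{\mathrm{maxmin}}(x) &= \I\big(\tau(x) \geq H_\Gamma(x)\big),\\
\pi^*_{\mathrm{gain}}(x) &= (1-\pi_0(x))\, \I\big(\tau(x) \geq H^+_\Gamma(x)\big) + \pi_0(x)\, \I\big(\tau(x) \geq H^-_\Gamma(x)\big),\\
\pi^*_{\mathrm{regret}}(x) &= \I\big(\tau(x) \geq \tfrac12 (H^+_\Gamma(x) + H^-_\Gamma(x))\big).
\end{align*}
Proof in Appendix \ref{subsec:policies}.
\end{theo}

The proof also gives the worst-case value of every policy. For a given policy, one member of $\cS$ is least favorable for all three objectives: it makes the chosen arm as bad as possible and the other arm as good as possible.

\section{Equivalence}
\label{sec:equivalence}

We next pass from potential outcomes to observed data. For a distribution $Q$ of $(X, Y(0), Y(1))$, let $Q_{\obs}$ be the distribution of $(X, Y(W), W)$ when $W \sim \mathrm{Bernoulli}(e)$ is drawn independently. Let $\cS_{\obs}$ be the set of distributions of $(X,Y,W)$ under which $X \sim Q_X$, $W \mid X \sim \mathrm{Bernoulli}(e)$, and the distribution $\nu_w^x$ of $Y$ given $X=x, W=w$ satisfies $\nu_w^x \approx P_w^x$. This is the observed data robustness set of LSW, with the treatment probability held at $e$ as in their proofs.

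Let $\mathcal{H}$ be any class of measurable functions on $\mathcal{X}$, such as $\Pi$ or $L^2(P_X)$. Consider value functions $v^*$ and $v$ related as follows.

\begin{assumption}
\label{assumption:value}
For all $h \in \mathcal{H}$ and $Q \in \cS$, we have $\E_{Q_{\obs}}[v(h(X); X, Y, W)] = \E_Q[v^*(h(X); X, Y(0), Y(1))]$.
\end{assumption}

\begin{theo}[LSW, Theorem 7]
\label{theo:equivalence}
Under Assumption \ref{assumption:value}, every $h \in \mathcal{H}$ satisfies
\begin{equation}
\label{eq:equivalence}
\inf_{Q \in \cS} \E_Q[v^*(h(X); X, Y(0), Y(1))] = \inf_{D \in \cS_{\obs}} \E_D[v(h(X); X, Y, W)].
\end{equation}
In particular, the two sides have the same maximizers over $\mathcal{H}$.
Proof in Appendix \ref{subsec:equivalence}.
\end{theo}

The proof shows the stronger fact that $\cS_{\obs} = \{Q_{\obs} : Q \in \cS\}$.

\begin{rema}
LSW display the identity in Assumption \ref{assumption:value} for study distributions, and their proof applies it to target distributions. We have stated it in the form in which it is used. It holds for their value functions, which are obtained by inverse probability weighting. Requiring it only at one fixed $P_{\obs}$ would not be enough. For example, take no covariates, $\Gamma = 2$, $Y(0) \sim \mathrm{Uniform}[-1,1]$ and $Y(1) \sim \mathrm{Uniform}[-5,7]$. The functions $v^*(z; y_0, y_1) = z y_1 + (1-z) y_0$ and $v(z; y, w) = z$ both have mean $z$ in the study population, and $v$ favors treatment. By \eqref{eq:ends} below, however, the worst-case welfare is $-1$ under treatment and $-1/3$ under control.
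\end{rema}

\begin{thebibliography}{99}

\bibitem[Asiaee et~al.(2026)]{asiaee}
A.~Asiaee, S.~Pal, C.~Beck, and J.~D. Huling.
Sharp bounds for treatment effect generalization under outcome distribution shift.
In \emph{Conference on Causal Learning and Reasoning}, 2026. arXiv:2602.09595.

\bibitem[D'Adamo(2021)]{dadamo}
R.~D'Adamo.
Orthogonal policy learning under ambiguity.
arXiv:2111.10904, 2021.

\bibitem[Dorn and Guo(2023)]{dg}
J.~Dorn and K.~Guo.
Sharp sensitivity analysis for inverse propensity weighting via quantile balancing.
\emph{Journal of the American Statistical Association}, 118(544):2645--2657, 2023.

\bibitem[Dorn et~al.(2021)]{dgk}
J.~Dorn, K.~Guo, and N.~Kallus.
Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding.
arXiv:2112.11449, 2021.

\bibitem[Ekeland et~al.(2012)]{egh}
I.~Ekeland, A.~Galichon, and M.~Henry.
Comonotonic measures of multivariate risks.
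\emph{Mathematical Finance}, 22(1):109--132, 2012.

\bibitem[Kairouz et~al.(2015)]{kov}
P.~Kairouz, S.~Oh, and P.~Viswanath.
The composition theorem for differential privacy.
In \emph{International Conference on Machine Learning}, 2015. arXiv:1311.0776.

\bibitem[Lei et~al.(2023)]{lsw}
L.~Lei, R.~Sahoo, and S.~Wager.
Policy learning under biased sample selection.
arXiv:2304.11735, 2023.

\bibitem[Manski(2011)]{manski}
C.~F. Manski.
Choosing treatment policies under ambiguity.
\emph{Annual Review of Economics}, 3:25--49, 2011.

\bibitem[Masten et~al.(2025)]{mpr}
M.~A. Masten, A.~Poirier, and M.~Ren.
A general approach to relaxing unconfoundedness.
arXiv:2501.15400, 2025.

\bibitem[Murtagh and Vadhan(2018)]{mv}
J.~Murtagh and S.~Vadhan.
The complexity of computing the optimal composition of differential privacy.
\emph{Theory of Computing}, 14(8):1--35, 2018.

\bibitem[Pu and Zhang(2021)]{pz}
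H.~Pu and B.~Zhang.
Estimating optimal treatment rules with an instrumental variable: A partial identification learning approach.
\emph{Journal of the Royal Statistical Society, Series B}, 83(2):318--345, 2021.

\bibitem[Rockafellar and Uryasev(2000)]{ru}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem[Sahoo et~al.(2022)]{slw}
R.~Sahoo, L.~Lei, and S.~Wager.
Learning from a biased sample.
arXiv:2209.01754, 2022.

\end{thebibliography}

\appendix

\section{Proofs of Main Results}
\label{sec:main}

\subsection{Notation}

We write $P^x$ and $Q^x$ for the distributions of $(Y(0), Y(1))$ given $X=x$ under $P$ and $Q$, and $t_+ = \max(t, 0)$. Note that $1 - \zeta = \Gamma \zeta$.

\subsection{Technical Lemmas}

\begin{lemm}
\label{lemm:bayes}
Let $P$ and $Q$ have covariate distributions $P_X$ and $Q_X$ satisfying \eqref{eq:overlap}. Then $Q$ can generate $P$ under $\Gamma$-biased sampling if and only if $P^x \approx Q^x$.
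Proof in Appendix \ref{subsec:bayes}.
\end{lemm}

\begin{lemm}
\label{lemm:mixture}
Two probability measures satisfy $\mu \approx \nu$ if and only if there are probability measures $A, B$ with
\begin{equation}
\label{eq:mixture}
\mu = (1-\zeta) A + \zeta B, \qquad \nu = \zeta A + (1-\zeta) B.
\end{equation}
Any such $A, B$ satisfy
\begin{equation}
\label{eq:inverse}
\Gamma \mu - \nu = (\Gamma - 1) A, \qquad \Gamma \nu - \mu = (\Gamma - 1) B.
\end{equation}
Proof in Appendix \ref{subsec:mixture}.
\end{lemm}

\begin{lemm}
\label{lemm:mean}
Let $Z \sim \mu$ be integrable. Among distributions $\nu \approx \mu$, the smallest and largest means are attained, and they equal
\begin{equation}
\label{eq:ends}
\Gamma\, \E[Z] - (\Gamma-1)\, \CVaR(Z) \qquad \text{and} \qquad \Gamma\, \E[Z] + (\Gamma-1)\, \CVaR(-Z).
\end{equation}
Proof in Appendix \ref{subsec:mean}.
\end{lemm}

The proofs of Lemmas \ref{lemm:mixture} and \ref{lemm:mean} also show that $A$, $B$ and the two optimal distributions can be chosen measurably in $x$ when the given distributions depend measurably on $x$.

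\subsection{Proof of Theorem \ref{theo:arms}}
\label{subsec:arms}

If $Q \in \cS$, then $Q^x \approx P^x$ for some $P \in \cT$ by Lemma \ref{lemm:bayes}. The relation $\approx$ passes to marginals, so the condition is necessary.

Conversely, suppose that $\nu_w^x \approx P_w^x$ for $w=0,1$. Let $A_w^x, B_w^x$ be the components given by Lemma \ref{lemm:mixture} for $(\mu, \nu) = (P_w^x, \nu_w^x)$. Define $P$ and $Q$ to have covariate distributions $P_X$ and $Q_X$, and
\begin{equation}
\label{eq:coupling}
\begin{aligned}
P^x &= (1-\zeta)\, A_0^x \otimes A_1^x + \zeta\, B_0^x \otimes B_1^x,\\
Q^x &= \zeta\, A_0^x \otimes A_1^x + (1-\zeta)\, B_0^x \otimes B_1^x.
\end{aligned}
\end{equation}
By \eqref{eq:mixture}, $Q^x$ has marginals $\nu_0^x, \nu_1^x$ and $P^x$ has marginals $P_0^x, P_1^x$. In particular, $P \in \cT$. The pair \eqref{eq:coupling} is itself of the form \eqref{eq:mixture}, so $P^x \approx Q^x$, and Lemma \ref{lemm:bayes} gives $Q \in \cS$. Finally, $A_w^x, B_w^x \ll P_w^x$, so $P^x$ and $Q^x$ have Lebesgue densities whenever $P_0^x$ and $P_1^x$ do. Hence the construction also respects the density convention of LSW. \qed

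\subsection{Proof of Theorem \ref{theo:policies}}
\label{subsec:policies}

Let $\ell_w(x) \leq u_w(x)$ be the two values in \eqref{eq:ends} for $\mu = P_w^x$. Both are at most $\Gamma \int |y|\, P_w^x(dy)$ in absolute value, so they are $Q_X$-integrable. Put $\tlo = \ell_1 - u_0$ and $\thi = u_1 - \ell_0$. Substituting \eqref{eq:ends} gives
\begin{equation}
\label{eq:thresholds}
\ell_1 - \ell_0 = \Gamma(\tau - H_\Gamma), \qquad \tlo = \Gamma(\tau - H_\Gamma^+), \qquad \thi = \Gamma(\tau - H_\Gamma^-).
\end{equation}

For $Q \in \cS$, let $m_w(x) = \E_Q[Y(w) \mid X=x]$ and $\tau_Q = m_1 - m_0$. Theorem \ref{theo:arms} and Lemma \ref{lemm:mean} give $\ell_w \leq m_w \leq u_w$, and so $\tlo \leq \tau_Q \leq \thi$. The supremum defining $R_Q$ is attained by $\pi' = \I(\tau_Q \geq 0)$. Therefore every $\pi \in \Pi$ satisfies the following, with all integrals taken against $Q_X$:
\begin{align*}
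\E_Q[Y(\pi(X))] &= \int \big[\pi m_1 + (1-\pi) m_0\big] \geq \int \big[\pi \ell_1 + (1-\pi) \ell_0\big],\\
\E_Q[Y(\pi(X)) - Y(\pi_0(X))] &= \int (\pi - \pi_0)\, \tau_Q \geq \int \big[\pi (1-\pi_0)\, \tlo - (1-\pi) \pi_0\, \thi\big],\\
R_Q(\pi) &= \int \big[\pi (-\tau_Q)_+ + (1-\pi) (\tau_Q)_+\big] \leq \int \big[\pi (-\tlo)_+ + (1-\pi) (\thi)_+\big].
\end{align*}

Now, at each $x$, give arm $\pi(x)$ the minimizing distribution from Lemma \ref{lemm:mean} and give the other arm the maximizing one. By Theorem \ref{theo:arms}, some $Q \in \cS$ has these marginals. For this $Q$, we have $(m_1, \tau_Q) = (\ell_1, \tlo)$ where $\pi = 1$ and $(m_0, \tau_Q) = (\ell_0, \thi)$ where $\pi = 0$, so all three inequalities are equalities. The right-hand sides are thus the worst-case values of $\pi$.

It remains to optimize each integrand over $\pi(x) \in \{0,1\}$. The first is maximized by $\I(\ell_1 \geq \ell_0)$. The second is maximized by $\I(\tlo \geq 0)$ where $\pi_0 = 0$ and by $\I(\thi \geq 0)$ where $\pi_0 = 1$. The third is minimized by $\I(\thi \geq -\tlo)$, because $t \mapsto t_+$ is nondecreasing. By \eqref{eq:thresholds}, these are the three stated policies. \qed

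\begin{rema}
The remaining identification statements of LSW follow as well. Their Lemma 2 is the rule $\I(\ell_1 \geq \ell_0)$. Their Lemma 4, that $H_\Gamma^- \leq H_\Gamma \leq H_\Gamma^+$, is the inequality $\tlo \leq \ell_1 - \ell_0 \leq \thi$. Their Theorem 6 concerns the objective $\E_Q[(2\pi(X)-1)(Y(1)-Y(0))]$. The same $Q$ shows that its worst-case value is $\int [\pi \tlo - (1-\pi) \thi]$, whose maximizer is $\pi^*_{\mathrm{regret}}$ up to ties and null sets.
\end{rema}

\subsection{Proof of Theorem \ref{theo:equivalence}}
\label{subsec:equivalence}

The distribution of $Y$ given $X=x, W=w$ under $Q_{\obs}$ is that of $Y(w)$ given $X=x$ under $Q$. Theorem \ref{theo:arms} therefore says that $\{Q_{\obs} : Q \in \cS\} = \cS_{\obs}$. By Assumption \ref{assumption:value}, the two sides of \eqref{eq:equivalence} are then infima of the same set of values. \qed

\section{Proofs of Technical Results}
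\label{sec:technical}

\subsection{Proof of Lemma \ref{lemm:bayes}}
\label{subsec:bayes}

Write $y = (y_0, y_1)$. An extension $\tilde Q$ is specified by a selection probability $s(x,y) \in [0,1]$, and the distribution given $S=1$ has $Q$-density proportional to $s$. If that distribution is $P$, then by Bayes' rule $dP^x/dQ^x$ is the ratio in \eqref{eq:bias}. Hence Definition \ref{def:bias} implies $P^x \approx Q^x$.

Conversely, suppose that $P^x \approx Q^x$. Then $Q_X(dx) P^x(dy) \approx Q$, so this measure has a $Q$-density $r(x,y)$ with values in $[\Gamma^{-1}, \Gamma]$, and $\int r(x,y)\, Q^x(dy) = 1$. By \eqref{eq:overlap}, $dP_X/dQ_X$ has a version $f$ with values in $(0, M]$. Take $s(x,y) = f(x) r(x,y)/(\Gamma M)$, which lies in $(0,1]$ and is proportional to $dP/dQ = fr$. Then $f(x)/(\Gamma M)$ is a version of $\tilde Q(S=1 \mid X=x)$, and the ratio in \eqref{eq:bias} equals $r$. \qed

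\subsection{Proof of Lemma \ref{lemm:mixture}}
\label{subsec:mixture}

Substitution shows that \eqref{eq:mixture} implies \eqref{eq:inverse}. The right-hand sides of \eqref{eq:inverse} are nonnegative, so $\mu \approx \nu$. Conversely, let $\mu \approx \nu$. If $\Gamma = 1$, take $A = B = \mu = \nu$. If $\Gamma > 1$, then \eqref{eq:inverse} defines nonnegative measures $A, B$ of mass one, and solving it for $\mu, \nu$ gives \eqref{eq:mixture}. In both cases $A$ and $B$ are fixed linear combinations of $\mu$ and $\nu$, so they inherit measurability in $x$. \qed

\subsection{Proof of Lemma \ref{lemm:mean}}
\label{subsec:mean}

Let $q$ be the quantile function of $Z$, and let $t = q(\zeta)$. By Lemma \ref{lemm:mixture}, any $\nu \approx \mu$ equals $\Gamma \mu - (\Gamma - 1) A$ for a probability measure $A \leq \mu/(1-\zeta)$. The lower bound in \eqref{eq:ends} follows from
\[
\int z\, A(dz) \leq t + \frac{\E[(Z-t)_+]}{1-\zeta} = t + \frac{1}{1-\zeta} \int_\zeta^1 (q(u) - t)\, du = \CVaR(Z).
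\]
To attain it, let $U$ be uniform on $(0,1)$, and let $A$ and $B$ be the distributions of $q(U)$ given $U > \zeta$ and given $U \leq \zeta$. Then $\mu = (1-\zeta) A + \zeta B$, and $A$ has mean $\CVaR(Z)$. By Lemma \ref{lemm:mixture}, $\nu = \zeta A + (1-\zeta) B$ satisfies $\nu \approx \mu$ and attains the bound. Applying this to $-Z$ gives the largest mean.

If $\mu$ depends measurably on $x$, then $q(u)$ is jointly measurable in $(x,u)$, because $q(u) \leq z$ exactly when $u \leq \mu((-\infty, z])$. The optimal distributions are then measurable in $x$ as well. \qed

\end{document}
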